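# A Square-Root Law for the Penalty Growth of ADMM in Robust Low-Rank Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-rank restoration models are commonly solved by the alternating direction method of multipliers (ADMM), with a penalty that is multiplied by $\rho>1$ at every iteration. Standard convex convergence theory excludes this schedule. We determine the order of the largest admissible $\rho-1$. An $n\times n$ matrix of bounded rank and coherence is sampled at random with rate $q\ge n^{\delta-1}$, and a fixed random fraction below one half of the samples is overwritten by arbitrary values. Let the nuclear norm weight be a small multiple of $qn$. Then ADMM, started at zero with a sufficiently small penalty, recovers the matrix with high probability and error $O(\rho^{-k})$ whenever $\rho-1\le c\sqrt q$. The constant $c$ is independent of $n$, $q$ and the condition number. If the outlier fraction is positive and $1-1/\rho\ge C\sqrt q$, then for every initial penalty some outliers defeat the method. For $q\le1/10$ and $\rho\ge1+3q$, the Karush-Kuhn-Tucker (KKT) residual cannot tend to zero unless the iteration terminates exactly. Growth of order $\sqrt q$ is also proved admissible for reweighted low-rank matrix factorization, given the true rank, a warm start and suitably scaled parameters.

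**Index Terms**—Image restoration, low-rank recovery, (re)weighted nuclear norm, bilinear factorization, ADMM, increasing penalty, exact recovery.

## I. INTRODUCTION

Restoring an image with missing and corrupted pixels is often posed as the minimization of a low-rank penalty plus an $\ell_1$ data term. With the nuclear norm, the minimizer is known to be exact under random sampling and corruption [2], [3]. Weighted nuclear norms [4] shrink the dominant singular values less. Chen et al. [1] combine reweighting with bilinear factorization in the Reweighted Low-rank Matrix Factorization (RLMF) method, which needs no full singular value decomposition (SVD).

These models are usually solved by ADMM with the schedule $\mu_{k+1}=\rho\mu_k$. The steps are then summable, so the iterates may stop short of the solution. For the convex model, Lin et al. [5] prove convergence to a minimizer when $\sum_k1/\mu_k=\infty$, and show that it can fail otherwise. They also report that geometric growth often works if it is not too fast. Increasing penalties are studied further in [6]. For RLMF, [1, Theorem 3] states that accumulation points satisfy the KKT conditions if certain multipliers are bounded. None of these results says whether a geometric schedule returns the true image, or how large $\rho$ may be.

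Several other lines of work are related. Local analyses express the rate of constant-penalty ADMM through a principal angle [7], whose squared sine here has the order of the sampling rate $q$. Subgradient methods with geometric steps converge on sharp problems [8]–[10]. In matrix completion, however, sharpness in the Frobenius norm deteriorates with the dimension, because an error can sit in a single row. The specialized methods of [11]–[13] converge quickly and allow adversarial outlier positions, but their outlier fraction must be at most of the order of the reciprocal of rank times coherence. Gong et al. [14] prove local optimality of the true factors under randomly placed outliers, using an $\ell_1$ inequality on the tangent space that is closely related to Lemma 1 below.

The contributions of this paper are as follows. All concern an exactly low-rank, incoherent matrix with randomly placed samples and outliers.

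1) For bounded rank and coherence and a weight of order $qn$, nuclear norm ADMM recovers the matrix from a zero start and a small initial penalty whenever $\rho-1\le c\sqrt q$. Nearly half of the samples may carry adversarial values.

2) The order $\sqrt q$ cannot be improved by any choice of the initial penalty, or of the weight within the range (1).

3) For small $q$ and $\rho\ge1+3q$, the linearized iteration is unstable, and the KKT residual does not vanish unless the run terminates exactly. The recovery proof is therefore nonlinear. It combines energies of single rows and columns along the sampling graph.

4) The same proof gives a local exact recovery theorem for the RLMF iteration of [1] at the true rank, for every exponent $0<p\le1$.

Section II formulates the problem and Section III describes the algorithms. Section IV states the results, and Section V concludes. The longer proofs are in the Supplementary Material.

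*Notations*—The spectral (or Euclidean), Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The matrix $H_\Omega$ equals $H$ on $\Omega$ and zero elsewhere. The all-ones $n\times n$ matrix is $\mathbf 1$, the Hadamard product is $\odot$, and $\operatorname{clip}$ projects each entry onto $[-1,1]$.

## II. PROBLEM FORMULATION

### A. Observation Model

Let $X_\star=P\Sigma Q^T\in\mathbb R^{n\times n}$ be a compact SVD with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Put $\kappa=\sigma_1/\sigma_r$ and
$$d=n\max_i\max\{\|P^Te_i\|^2,\|Q^Te_i\|^2\}\ge r,$$
which is rank times coherence. Write $P_\perp=I-PP^T$, $Q_\perp=I-QQ^T$ and $\mathcal P_\perp H=P_\perp HQ_\perp$. The tangent space $T$ is the kernel of $\mathcal P_\perp$, and $\mathcal P_T$ is its orthogonal projector.

Independently, each pixel is clean with probability $q(1-\alpha)$, corrupted with probability $q\alpha$, and missing otherwise. The clean and corrupted sets are $\Omega$ and $\Omega'$, and $M$ is the mask of $O=\Omega\cup\Omega'$. We observe $M\odot Y$, where $Y=X_\star+S$. The matrix $S$ is supported on $\Omega'$ and is otherwise arbitrary. It may depend on both sets and on the algorithm, and salt-and-pepper noise is a special case.

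Fix $\gamma\in(0,1/4]$ and $\delta\in(0,1]$. Throughout, we assume
$$\alpha\le\tfrac12-\gamma,\qquad q\ge n^{\delta-1},\qquad \lambda=\frac{qn}{\Gamma},\qquad \frac{8d}{\gamma}\le\Gamma\le\frac{\sqrt{qn}}{\log n}.\tag{1}$$

### B. Restoration Models

The convex model and the RLMF model [1] are
$$\min_X\ \lambda\|X\|_*+\|M\odot(X-Y)\|_1,\tag{2}$$
$$\min_{U,V}\ \frac{\lambda_F}{2}\sum_{i=1}^r w_i\big(\sigma_i^2(U)+\sigma_i^2(V)\big)+\|M\odot(UV-Y)\|_1.\tag{3}$$
Here $U,V^T\in\mathbb R^{n\times r}$, $w_i=w(\sigma_i(U)\sigma_i(V))$ and $w(x)=(x+\epsilon_0)^{p-1}$, with $\epsilon_0>0$ and $0<p\le1$.

*Lemma 1:* Put $\eta=(\log n)^{-1/4}$. With probability $1-o(1)$ as $n\to\infty$, uniformly under (1), the following hold.

1. Each row and column of $M$ has at most $2qn$ ones, $\|M-q\mathbf 1\|\le C\sqrt{qn\log n}$, and $\|H_O\|_F^2\le2q\|H\|_F^2$ for all $H\in T$.
2. For every matrix $H$,
$$\big|\|H_\Omega\|_1-q(1-\alpha)\|H\|_1\big|+\big|\|H_{\Omega'}\|_1-q\alpha\|H\|_1\big|\le\eta\big(q\|H\|_1+\lambda\|\mathcal P_\perp H\|_*\big).\tag{4}$$

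*Proof:* See Part A of the Supplementary Material. ∎

**All later statements are made on this event, for $n\ge n_0(\gamma,\delta)$.** From (4),
$$(1-\tfrac\gamma2)\|H_\Omega\|_1-\|H_{\Omega'}\|_1\ge\gamma q\|H\|_1-\tfrac\lambda2\|\mathcal P_\perp H\|_*.\tag{5}$$

*Corollary 1:* For every $S$, the unique solution of (2) is $X_\star$, and some $Z^\circ$ satisfies
$$\mathcal P_TZ^\circ=\lambda PQ^T,\quad\|\mathcal P_\perp Z^\circ\|\le\tfrac\lambda2,\quad\|Z^\circ_\Omega\|_\infty\le1-\tfrac\gamma2,\quad Z^\circ=\operatorname{sgn}S\ \text{ off }\Omega.\tag{6}$$

*Proof:* We have $\|\lambda PQ^T\|_\infty\le\lambda d/n\le\gamma q/8$. By the subgradient inequality and (5), moving from $X_\star$ to $X_\star+H$ raises the objective by at least $\frac78\gamma q\|H\|_1$. The first two and the last two conditions in (6) define two compact convex sets. A matrix $H$ separating them strictly would violate (5). ∎

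## III. ADMM WITH A GEOMETRIC PENALTY FOR IMAGE RESTORATION

### A. The Algorithms

We call the iteration for (2) NN-ADMM. It is the inexact augmented Lagrangian method of [5] with a mask and a purely geometric schedule. The RLMF iteration is Algorithm 1 of [1], whose third multiplier is $-Z_k$.

> **Algorithm 1:** NN-ADMM or RLMF.
>
> **Initialization:** $Z_0=0$ and $X_0=L_0$. For NN-ADMM, $L_0=0$. For RLMF, $L_0=U_0V_0$, $\hat U_0=U_0$, $\hat V_0=V_0$, and the factor multipliers $B_0,B_0'$ are zero.
>
> For $k=0,1,\dots$, with $\mu_k=\rho^k\mu_0$ and $A_k=X_k+Z_k/\mu_k$:
>
> 1. For NN-ADMM, obtain $L_{k+1}$ by soft-thresholding the singular values of $A_k$ at $\lambda/\mu_k$. For RLMF, update the factors as below and set $L_{k+1}=U_{k+1}V_{k+1}$.
> 2. $Z_{k+1}=M\odot\operatorname{clip}\big(Z_k+\mu_k(Y-L_{k+1})\big)$.
> 3. $X_{k+1}=L_{k+1}+(Z_{k+1}-Z_k)/\mu_k$.

Steps 2 and 3 are the usual soft-shrinkage and dual ascent steps, rewritten. The RLMF factor updates are
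$$\begin{aligned}U_{k+1}&=(\hat U_k+B_k/\mu_k+A_kV_k^T)(I+V_kV_k^T)^{-1},\\ V_{k+1}&=(I+U_{k+1}^TU_{k+1})^{-1}(\hat V_k+B_k'/\mu_k+U_{k+1}^TA_k).\end{aligned}\tag{7}$$
Next, $\hat U_{k+1}$ is obtained from $U_{k+1}-B_k/\mu_k$ by dividing its $i$th singular value by $1+\lambda_Fw_i/\mu_k$, with weights evaluated at $(\hat U_k,\hat V_k)$. Then $B_{k+1}=B_k+\mu_k(\hat U_{k+1}-U_{k+1})$. The updates of $\hat V_{k+1}$ and $B'_{k+1}$ are analogous, with weights evaluated at $(\hat U_{k+1},\hat V_k)$.

### B. Scaled Errors

Put $\mu_{-1}=\mu_0/\rho$, $Z_{-1}=0$, and
$$E_k=\mu_{k-1}(L_k-X_\star),\qquad N_k=\mu_{k-1}(X_k-X_\star),$$
$$G_{k+1}=\mu_k(A_k-L_{k+1}),\qquad J_k=(1+\rho)Z_k-\rho Z_{k-1}.$$
Then
$$N_k=E_k+Z_k-Z_{k-1},\quad E_{k+1}=\rho E_k+J_k-G_{k+1},\quad N_{k+1}=\rho N_k+Z_{k+1}-G_{k+1}.\tag{8}$$
Bounded scaled errors give recovery at the rate $\rho^{-k}$. For $k\ge1$, the matrix $-Z_k$ is a subgradient of the data term at $X_k$. For NN-ADMM, also $G_k\in\lambda\partial\|L_k\|_*$.

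The first part of the next lemma is the standard ADMM energy estimate (see, e.g., [5]).

*Lemma 2:* For $k\ge1$,
$$\|N_k\|_F^2+\|Z_k\|_F^2\le\rho^2\|N_{k-1}\|_F^2+\|Z_{k-1}\|_F^2+2\langle Z_k,N_k\rangle-2\langle G_k,E_k\rangle.\tag{9}$$
This remains true if one linear map is applied to all the matrices, or if $Z^\circ$ is subtracted from $Z_{k-1}$, $Z_k$ and $G_k$. Moreover, for an interval $I$ of positive integers and $\bar E=\sum_{j\in I}E_j$, we have entrywise
$$\sum_{j\in I}Z_j\odot N_j\le|\bar E|_{\Omega'}-|\bar E|_\Omega+2M.\tag{10}$$

*Proof:* Square the identity $N_k-Z_k=\rho N_{k-1}-G_k$, and substitute $\rho N_{k-1}=E_k+G_k-Z_{k-1}$ in the cross term on the right. This gives (9) with slack $\|G_k-Z_{k-1}\|_F^2$. Only linear relations that survive both modifications were used.

At an observed pixel, monotonicity gives $Z_jN_j\le zN_j$ for each $z\in\partial|\cdot|(S)$. Take $z=-\operatorname{sgn}\bar E$ on $\Omega$ and $z=\operatorname{sgn}S$ on $\Omega'$. By (8), $|\sum_{j\in I}N_j-\bar E|\le2$, and (10) follows. ∎

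Let $\Omega_0\supseteq\Omega$ be the set of observed pixels with $S=0$. For NN-ADMM, monotonicity and (6) also give
$$\langle Z_k-Z^\circ,N_k\rangle\le-\tfrac\gamma2\|(N_k)_{\Omega_0}\|_1,\qquad\langle G_k-Z^\circ,E_k\rangle\ge\tfrac\lambda2\|\mathcal P_\perp E_k\|_*.\tag{11}$$

## IV. ALGORITHM ANALYSIS

### A. Recovery and Complexity Analysis

*Theorem 1:* Assume (1), and let $\Theta=\Gamma^{C/\delta}$ for a sufficiently large absolute constant $C$. Suppose that $0<\rho-1\le\sqrt q/\Theta$ and $0<\mu_0\le\sqrt q\,n/\|X_\star\|_F$. Then, for every $S$ and $k$, NN-ADMM satisfies
$$\|X_k-X_\star\|_F+\|L_k-X_\star\|_F\le\Theta\sqrt q\,n/\mu_k.\tag{12}$$

*Proof:* See Part B of the Supplementary Material. ∎

With the largest permitted $\mu_0$, the relative error is at most $\Theta\rho^{-k}$. For bounded $\Gamma$ and the largest permitted $\rho$, accuracy $\epsilon$ therefore takes $O(q^{-1/2}\log(1/\epsilon))$ iterations. The implied constant does not depend on $n$, $\kappa$ or the outlier values.

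*Theorem 2:* Assume (1) with $\Gamma=8d/\gamma$, and let $\Theta=(\kappa\Gamma)^{C/\delta}$ for a sufficiently large absolute constant $C$. Run RLMF with the true rank $r$ and any $0<p\le1$. Suppose that
$$0<\rho-1\le\frac{\sqrt q}{\Theta},\quad\sigma_r\ge\Theta,\quad(\rho-1)\mu_0\sigma_1\ge\Theta qn,\quad\lambda_Fw(\sigma_r)\le\frac{\min\{\mu_0,qn\}}{\Theta}.\tag{13}$$
Suppose also that all rows of $U_0-P\Sigma^{1/2}$ and $V_0^T-Q\Sigma^{1/2}$ have norm at most $\mu_0^{-1}\sqrt{qn/\sigma_1}$. Then (12) holds for every $S$ and $k$.

*Proof:* See Part C of the Supplementary Material. ∎

When the first and third conditions in (13) are equalities, the permitted row error is $\Theta^{-2}\sqrt{\sigma_1/n}$. Its relative size does not depend on $n$ or $q$. No boundedness of the multipliers is assumed.

### B. Optimality of the Square-Root Order

*Theorem 3:* Assume (1) and $\alpha\ge\gamma$. There is a constant $C_\gamma$, depending only on $\gamma$, with the following property. If $1-1/\rho\ge C_\gamma\sqrt q$, then for every $\mu_0>0$ there is an $S$, constant on $\Omega'$, for which NN-ADMM does not converge to $X_\star$.

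*Proof:* See Part D of the Supplementary Material. ∎

By Corollary 1, this failure is due to the schedule and not to the model.

### C. Convergence of the KKT Residual

The KKT residual of NN-ADMM is $Z_k-G_k=\mu_{k-1}(X_k-X_{k-1})$, which is used as a stopping test in [5].

*Theorem 4:* Assume (1), $q\le1/10$ and $\rho\ge1+3q$. For every $S$ and $\mu_0$, if $Z_k-G_k\to0$ in NN-ADMM, then $X_k=L_k=X_\star$ for all sufficiently large $k$.

*Proof:* See Part E of the Supplementary Material. ∎

**TABLE I.** NN-ADMM for bounded $\Gamma$, small $q$, $\alpha\ge\gamma$, and $\mu_0$ as in Theorem 1.

| Growth factor | Recovery | KKT residual |
|---|---|---|
| $\rho-1<3q$ | Exact for all $S$ | Not addressed |
| $3q\le\rho-1\le c\sqrt q$ | Exact for all $S$ | Vanishes only by exact termination |
| $1-1/\rho\ge C_\gamma\sqrt q$ | Fails for some $S$ | Vanishes only by exact termination |

## V. CONCLUSION

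For bounded rank and coherence and a weight of order $qn$, the critical penalty growth factor of NN-ADMM against arbitrary outlier values exceeds one by a quantity of order $\sqrt q$ as $q\to0$. Over most of this range, recovery occurs although the linearized iteration is unstable. RLMF admits the same order of growth locally, under (13).

The power of $\Gamma$ has not been optimized. For weights near the customary $\sqrt{qn}$, the bound of Theorem 1 depends on $n$ and does not match Theorem 3. Exact termination is not ruled out in Theorem 4. Approximately low-rank images, tensors and deep priors are not treated.

## SUPPLEMENTARY MATERIAL

### A. Proof of Lemma 1

The first two claims follow from Chernoff's bound and the matrix Bernstein inequality [15]. The third follows from [16, Theorem 4.1]: if $qn\ge Cd\log n$, then with probability $1-o(1)$ the map $H\mapsto\mathcal P_T(H_O)$ on $T$ is within $q/2$ of $q$ times the identity.

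For (4), consider either term on the left and its supremum over $q\|H\|_1+\lambda\|\mathcal P_\perp H\|_*\le1$. Let $\Xi$ carry independent random signs on the set concerned and zeros elsewhere. By symmetrization and the contraction principle for $x\mapsto|x|$ [17, Theorem 4.12], the expected supremum is at most $4\,\mathbb E\sup_H|\langle\Xi,H\rangle|$. Moreover,
$$|\langle\Xi,H\rangle|\le\|\mathcal P_T\Xi\|_\infty\|H\|_1+\|\Xi\|\,\|\mathcal P_\perp H\|_*.$$
Both the squared Frobenius norm and the entries of $\mathcal P_T(e_ie_j^T)$ are bounded by $2d/n$. The scalar and matrix Bernstein inequalities give
$$\mathbb E\|\mathcal P_T\Xi\|_\infty\le C\Big(\sqrt{\frac{qd\log n}{n}}+\frac{d\log n}{n}\Big),\qquad\mathbb E\|\Xi\|\le C\sqrt{qn\log n}.$$
By (1), the expected supremum is $O((\log n)^{-1/2})$. Markov's inequality completes the proof. ∎

### B. Proof of Theorem 1

**1) Scales and energies.** For a large absolute constant $C_1$, put
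$$\varepsilon=\Gamma^{-C_1/\delta},\qquad R=\varepsilon^{-7}\sqrt q,\qquad m=\lceil\varepsilon^2R/q\rceil,$$
and take $\Theta\ge\varepsilon^{-8}$. Then
$$(\rho-1)R\le\varepsilon q,\qquad\varepsilon^2R\le mq\le2\varepsilon^2R,\qquad m(\rho-1)\le2\varepsilon^3.$$
The letter $K$ denotes a power of $\Gamma$ whose exponent is absolute and independent of $C_1$. It may change between occurrences, and it absorbs $d$, $1/\gamma$ and absolute constants.

Call each row and each column a *node*. For row $v=i$ put $H[v]=e_i^TP_\perp H$, and for column $v=i$ put $H[v]=e_i^TQ_\perp H^T$. We argue for rows, since columns are symmetric.

The matrices $H\in\{Z_j,J_j,N_j-E_j\}$ are supported on $O$ and have entries bounded by 5. Their rows and columns thus have $\ell_1$-norm at most $10qn$, and
$$\|H\|\le10qn,\qquad\|H\|_F\le K\sqrt q\,n,\qquad\|H[v]\|\le K\sqrt{qn}.\tag{14}$$

Let $\mu_{j-1}L_j=FF'^T$ be the balanced factorization given by the SVD, so that $\mu_{j-1}\|L_j\|_*=\frac12(\|F\|_F^2+\|F'\|_F^2)$ [18]. Put $f_j(v)=\|e_i^TP_\perp F\|^2$ for row $i$ and $f_j(v)=\|e_i^TQ_\perp F'\|^2$ for column $i$. Since $\mathcal P_\perp E_j=(P_\perp F)(Q_\perp F')^T$,
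$$|[\mathcal P_\perp E_j]_{vu}|\le\sqrt{f_j(v)f_j(u)},\qquad\|\mathcal P_\perp E_j\|_*\le\tfrac12\sum_vf_j(v).\tag{15}$$
Define the local and global error sizes and energies
$$s_j(v)=\frac{\|E_j[v]\|}{\sqrt n}+f_j(v),\qquad\bar s_j=\frac1n\sum_vs_j(v)+\frac{\|P^TE_jQ\|_F}{n},$$
$$\mathcal V_j(v)=\frac{\|N_j[v]\|^2+\|Z_j[v]\|^2}{n},\qquad\bar{\mathcal V}_j=\frac{\|N_j\|_F^2+\|Z_j\|_F^2}{n^2}.$$

An index $j$ is *controlled* if both $H=E_j$ and $H=N_j$ satisfy $\max_v\|H[v]\|\le2R\sqrt n$ and $\|H\|_F\le2\varepsilon^3Rn$. A *window* is a set $I=\{k+1,\dots,k+l\}$ with $k\ge0$ and $1\le l\le m$, such that $k,\dots,k+l$ are controlled.

**2) The low-rank step.**

*Lemma 3:* There is a fixed $G_\star$ with $\|G_\star\|_\infty\le\gamma q/8$ such that the following hold for every window $I$, row $v$ and $j\in I$, with $y_j=E_j[v]$.

- (a) $\|G_j\|\le Kqn$ and $\|P^TG_jQ\|\le\lambda$.
- (b) $\langle G_j[v],y_j\rangle\ge\lambda f_j(v)-Kq^{3/2}n$.
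- (c) $\langle G_j-G_\star,E_j\rangle\ge\frac\lambda2\sum_uf_j(u)-Kq^{3/2}n^2$.
- (d) For some $y^\circ$ in the row space of $X_\star$ that does not depend on $j$,
$$\|y^\circ\|\le4R\sqrt n,\qquad\|y_j-y^\circ\|\le K\sqrt n\big(\varepsilon R+\sqrt{\varepsilon Rf_j(v)}\big).$$

*Proof:* Claim (a) holds because $\|G_j\|\le\lambda$. The subgradient condition gives
$$\mu_{j-1}L_jG_j^T=\mu_{j-1}G_jL_j^T=\lambda FF^T.\tag{16}$$
As $P_\perp X_\star=0$, this proves (b) without the error term. For (c), take $G_\star=\lambda PQ^T$ and use $\langle G_j,E_j\rangle\ge\lambda\mu_{j-1}(\|L_j\|_*-\|X_\star\|_*)$ together with
$$\mu_{j-1}\|L_j\|_*\ge\tfrac12\sum_uf_j(u)+\langle P^TF,Q^TF'\rangle=\tfrac12\sum_uf_j(u)+\mu_{j-1}\langle PQ^T,L_j\rangle.$$

For (d), freeze the scale at $\mu_k$. Put $\tilde L_j=\mu_kL_j$, $\tilde E_j=\mu_k(L_j-X_\star)$ and $\tilde y_j=\tilde L_j[v]$. The ratios $\mu_k/\mu_{j-1}$ lie in $[1-2\varepsilon^3,1]$, so it suffices to treat $\tilde y_j$.

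Let $(P_1,\Sigma_1,Q_1)$ collect the singular triplets of $X_\star$ with $\mu_k\sigma_i>\tau:=\varepsilon Rn$. This collection may be empty. Put
$$D=P_1(\mu_k\Sigma_1)^{-1},\qquad\tilde Q_j=\tilde L_j^TD=Q_1+\tilde E_j^TD,\qquad\phi_j=\tilde y_j\tilde Q_j.$$
Then $\|D\|\le1/\tau$ and $\|\tilde Q_j-Q_1\|\le2\varepsilon^2$. The columns of $\tilde E_j$ have norm at most $KR\sqrt n$, so the rows of $\tilde Q_j$ have norm at most $K/(\varepsilon\sqrt n)$. For $j,j+1\in I$, (8) and the symmetry in (16) give
$$\phi_{j+1}-\phi_j=\frac{\mu_k}{\mu_j}\Big(J_j[v]\tilde Q_{j+1}-\tilde y_{j+1}G_{j+1}^TD+\tilde y_j(J_j-G_{j+1})^TD\Big).$$
Each term has norm at most $Kq\sqrt n/\varepsilon$. For the first, use the $\ell_1$ bound on row $i$ of $J_j$ and the bound $\|e_i^TPP^TJ_j\|\le Kq\sqrt n$. Hence $\phi_j$ varies by at most $K\varepsilon R\sqrt n$ on $I$.

Set $y^\circ=\phi_{k+1}Q_1^T$. Then $\|y^\circ\|\le4R\sqrt n$ and $\|\tilde y_jQ_1Q_1^T-y^\circ\|\le K\varepsilon R\sqrt n$. Finally, for a unit vector $x$ orthogonal to $Q_1$, Cauchy–Schwarz in the balanced factorization gives
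$$|\tilde y_jx|^2\le f_j(v)\,x^T(\tilde L_j^T\tilde L_j)^{1/2}x\le f_j(v)\|\tilde L_jx\|\le2\tau f_j(v).$$
This proves (d). ∎

**3) Energy inequalities.** Let $\mathcal A=\frac1{qn}\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$, acting on functions of the nodes.

*Lemma 4:* For every window and node,
$$\bar{\mathcal V}_{k+l}\le\bar{\mathcal V}_k-\frac qK\sum_{j\in I}\bar s_j+K\varepsilon^7Rmq,\tag{17}$$
$$\mathcal V_{k+l}(v)\le\mathcal V_k(v)-\frac qK\sum_{j\in I}s_j(v)+Kq\sum_{j\in I}(\mathcal As_j)(v)+K\varepsilon Rmq.\tag{18}$$

*Proof of (17):* Consider the seminorm
$$\|H\|_T=n^{-3/2}\sum_i\big(\|e_i^TP_\perp HQ\|+\|P^THQ_\perp e_i\|\big)+n^{-1}\|P^THQ\|_F.$$
It is at most $K\|H\|/n$ by Cauchy–Schwarz. It is also at most $K\|H\|_1/n^2$, as one checks on the matrices $e_ae_b^T$. By (15), $\bar s_j\le\|E_j\|_T+\frac2n\sum_vf_j(v)$.

Split $I$ into at most $2m\sqrt q$ intervals $I'$ of length at most $\lceil q^{-1/2}\rceil$. For one of them, let $\bar E=\sum_{j\in I'}E_j$. By (10), (5), (15) and Lemma 3(c),
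$$\sum_{j\in I'}\big(\langle Z_j,N_j\rangle-\langle G_j,E_j\rangle\big)\le-\frac{\gamma q}2\|\bar E\|_1-\frac\lambda4\sum_{j\in I'}\sum_vf_j(v)+Kqn^2.$$
By (8), (14) and Lemma 3(a), consecutive $E_j$ differ by at most $Kqn$ in spectral norm. Thus $\|E_j-\bar E/|I'|\|\le K\sqrt q\,n$, and
$$\sum_{j\in I'}\|E_j\|_T\le K\|\bar E\|_1/n^2+K.$$
The preceding right-hand side is therefore at most $-(qn^2/K)\sum_{j\in I'}\bar s_j+Kqn^2$. Now sum (9) over $I$. The term $(\rho^2-1)\|N_{j-1}\|_F^2/n^2$ is at most $12\varepsilon^7Rq$ per step. Since $\sqrt q=\varepsilon^7R$, (17) follows.

*Proof of (18):* Let $v$ be row $i$. Put $c=PP^Te_i$, so that $\|c\|\le\sqrt{d/n}$, and put $\beta_j=(\mathcal As_j)(v)$. We have
$$\langle Z_j[v],N_j[v]\rangle=\langle e_i^TZ_j,e_i^TN_j\rangle-\langle e_i^TZ_j,c^TN_j\rangle-\langle c^TZ_j,N_j[v]\rangle.\tag{19}$$

For each column $u$, splitting $e_u$ along $Q$ and $Q_\perp$ gives
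$$|c^TE_je_u|+|c^TN_je_u|\le K(s_j(u)+\varepsilon R).\tag{20}$$
So the second term of (19) is at most $Kqn(\beta_j+\varepsilon R)$ in absolute value.

For the first term, apply (10) in row $i$ and write
$$e_i^TE_j=y^\circ+(y_j-y^\circ)QQ^T+y_jQ_\perp+c^TE_j.$$
By incoherence, (15) and (20), the last three vectors have $\ell_1$-norms on the observed part of row $i$ at most
$$Kq\sqrt n\|y_j-y^\circ\|,\qquad qn\sqrt{2f_j(v)\beta_j}\le\tfrac\lambda4f_j(v)+Kqn\beta_j,\qquad Kqn(\beta_j+\varepsilon R).$$
Apply (5) to $e_iy^\circ\in T$, and note that $\|y^\circ\|_1\ge\sqrt{n/d}\,\|y^\circ\|$. The vector $y^\circ$ thus contributes at most $-l\gamma q\sqrt{n/d}\,\|y^\circ\|$ to the sum over $I$. The term $2M$ in (10) contributes at most $4qn$.

In the third term, replacing $N_j[v]$ by $y^\circ$ costs at most $Kq\sqrt n(\|y_j-y^\circ\|+\sqrt{qn})$, by (14). Telescoping (8) gives $\|\sum_{j\in I}(Z_j-G_j)\|\le K\varepsilon^3Rn$. By Lemma 3(a),
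$$\Big|\sum_{j\in I}\langle c^TZ_j,y^\circ\rangle\Big|\le l\lambda\sqrt{d/n}\,\|y^\circ\|+K\varepsilon^3R^2n\le\frac{l\gamma q}8\sqrt{n/d}\,\|y^\circ\|+K\varepsilon Rmqn.$$

Add these bounds and use $\|y^\circ\|\ge\|y_j\|-\|y_j-y^\circ\|$. By Lemma 3(d) and Young's inequality, the terms containing $\|y_j-y^\circ\|$ total at most $\frac\lambda4f_j(v)+K\varepsilon Rqn$ for each $j$. Hence
$$\sum_{j\in I}\langle Z_j[v],N_j[v]\rangle\le\sum_{j\in I}\Big(-\frac{\gamma q}2\sqrt{n/d}\,\|y_j\|+\frac\lambda2f_j(v)+Kqn\beta_j\Big)+K\varepsilon Rmqn.$$
Insert this and Lemma 3(b) into (9), applied to the map $H\mapsto H[v]$. The term $(\rho^2-1)\|N_{j-1}[v]\|^2/n$ is at most $12\varepsilon Rq$ per step. This proves (18). ∎

**4) Combining the nodes.** Fix one $K$ for which (17) and (18) hold, and let $t=\lceil3/\delta\rceil$. Write $\mathcal A=\mathcal A_0+\mathcal A_1$, where $\mathcal A_0$ is obtained by replacing $M$ with $q\mathbf 1$. By Lemma 1, $\|\mathcal A_1\|\le n^{-\delta/3}$, and both parts have absolute row and column sums at most 3.

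The entries of $\mathcal A_1^t$ are bounded by $1/n$. Those of any other product of $t$ parts are bounded by $3^t/n$, because it contains $\mathcal A_0$. So all entries of $\mathcal A^t$ are at most $6^t/n$.

For a node $v$ with indicator $\mathbb 1_v$, define
$$\omega_v=\sum_{i=0}^{t-1}(2K^2\mathcal A)^i\mathbb 1_v,\quad\mathcal W_j(v)=\langle\omega_v,\mathcal V_j\rangle+\varepsilon^{-6}\bar{\mathcal V}_j,\quad\Psi_j(v)=\langle\omega_v,s_j\rangle+\varepsilon^{-6}\bar s_j.$$
Let $K_1$ denote quantities bounded by $\Gamma^{C_2/\delta}$, with $C_2$ absolute and independent of $C_1$. Then $\|\omega_v\|_1\le K_1$ and
$$K\langle\omega_v,\mathcal As_j\rangle\le\frac1{2K}\langle\omega_v,s_j\rangle+K_1\bar s_j.$$
For large $C_1$, Lemma 4 therefore gives on every window
$$\mathcal W_{k+l}(v)\le\mathcal W_k(v)-\frac q{2K}\sum_{j\in I}\Psi_j(v)+K_1\varepsilon Rmq.\tag{21}$$
The last term is at most $R^2/2$. At a controlled index, (14) also gives
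$$\mathcal W_j(v)\le4R\,\Psi_j(v)+K_1\varepsilon^{-6}q\le4R\,\Psi_j(v)+R^2/4.\tag{22}$$

**5) Induction.** We claim that $\mathcal W_j(v)\le R^2$ for all $j$ and $v$. Initially $N_0[v]=0$ and $\bar{\mathcal V}_0\le q$, so $\mathcal W_0(v)\le R^2/2$.

If the claim holds at $j$, then $j$ is controlled by (14). So is $j+1$, because
$$\|E_{j+1}[v]\|\le\rho\|N_j[v]\|+\|Z_j[v]\|,\qquad\|E_{j+1}\|_F\le\rho\|N_j\|_F+\|Z_j\|_F+\lambda\sqrt r.$$
The first bound holds since singular value thresholding multiplies $A_j$ by a contraction, on either side. The second holds since it is nonexpansive and maps $X_\star+\lambda PQ^T/\mu_j$ to $X_\star$.

Suppose that the claim first fails at index $j^*$ and node $v$. All indices up to $j^*$ are controlled. By (21), $\mathcal W_j(v)>R^2/2$ whenever $\max\{0,j^*-m\}\le j\le j^*$. Hence $j^*>m$, and (22) gives $\Psi_j(v)\ge R/16$ on this range. Applying (21) with $l=m$ yields
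$$\mathcal W_{j^*}(v)\le R^2-Rmq\Big(\frac1{32K}-K_1\varepsilon\Big)<R^2,$$
a contradiction. Every index is thus controlled, which gives (12). ∎

### C. Proof of Theorem 2

Keep the scales of Part B, where $\lambda=qn/\Gamma$ is now only an auxiliary number. Part B used the low-rank update only in Lemma 3, in the initial bound, and in the one-step bound. We verify these for RLMF.

Let $K'$ denote absolute powers of $\kappa\Gamma$. For $H\in\mathbb R^{n\times r}$ put $[\![H]\!]=\sqrt n\max_i\|e_i^TH\|\ge\|H\|$. Multiplication by $J_j$ or $J_j^T$ increases this norm by a factor of at most $10qn$. Let $\zeta=\Theta^{-1/2}$. We show by induction that $U_j,\hat U_j$ stay within $\zeta\sqrt{\sigma_1}$ of $P\Sigma^{1/2}$ in this norm, and that $V_j^T,\hat V_j^T$ stay within the same distance of $Q\Sigma^{1/2}$.

By (13), the initial distances are at most $\Theta^{-2}\sqrt{\sigma_1}$. Under the induction hypothesis, the weights are at most $4w(\sigma_r)$. For $j\ge1$, the update of $\hat U_j$ implies $B_j=-\lambda_F\hat U_jW$, where $W$ is symmetric with the weights as eigenvalues. Thus $[\![B_j]\!]\le K'\lambda_Fw(\sigma_r)\sqrt{\sigma_1}$, and likewise for $B_j'^T$. Equation (7) reads
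$$\mu_j(U_{j+1}-U_j)=\big((1+\rho)B_j-\rho B_{j-1}+J_jV_j^T\big)(I+V_jV_j^T)^{-1},$$
with $B_{-1}=0$. By (13), this is $J_jQ\Sigma^{-1/2}$ up to an error of at most $K'\zeta qn/\sqrt{\sigma_1}$.

The total movement of $U$ is therefore at most
$$\frac{K'qn}{(\rho-1)\mu_0\sqrt{\sigma_1}}\le\frac{K'\sqrt{\sigma_1}}{\Theta}.$$
The formula for $V$ is analogous, with $J_j-\mu_j(U_{j+1}-U_j)V_j$ in place of $J_j$. It gives $\mu_j(V_{j+1}-V_j)^T=Q_\perp J_j^TP\Sigma^{-1/2}$ up to the same error, and the same bound on the total movement. Finally, $\hat U_{j+1}$ and then $\hat V_{j+1}$ differ from $U_{j+1}$ and $V_{j+1}$ by at most $K'\lambda_Fw(\sigma_r)\sqrt{\sigma_1}/\mu_0\le K'\sqrt{\sigma_1}/\Theta$. This closes the induction.

Multiplying out and taking $C$ large, we obtain for every $j$
$$E_{j+1}-\rho E_j=\mathcal P_TJ_j+\Delta_j,\qquad G_{j+1}=\mathcal P_\perp J_j-\Delta_j,\qquad\|\Delta_j\|_\infty\le K'\zeta q\le\varepsilon^7q.\tag{23}$$
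Since $\|\mathcal P_TJ_j\|_\infty\le Kq$, this gives the one-step bound. The initial bound follows from $\|E_0\|_\infty\le K\sqrt q$.

Each $L_j$ has rank $r$ and $\sigma_r(L_j)\ge\sigma_r/2$. Also $\mu_0\sigma_r\ge\Theta^2\sqrt q\,n/\kappa$. On a window, therefore,
$$f_j(v)\le\frac{2\|y_j\|^2}{\mu_0\sigma_r}\le\sqrt q,\qquad\|\mathcal P_\perp E_j\|_\infty\le\sqrt q.$$
Lemma 3(a) follows from (23). Since $\|J_j[v]\|_1\le Kqn$ and $\|J_j\|_1\le Kqn^2$, (23) also gives
$$|\langle G_j[v],y_j\rangle|\le Kq^{3/2}n,\qquad|\langle G_j,E_j\rangle|\le Kq^{3/2}n^2.$$
Hence (b) and (c) hold with $G_\star=0$. Finally, $\|y_{j+1}-y_j\|\le Kq\sqrt n$, so (d) holds with $y^\circ=y_{k+1}QQ^T$. ∎

### D. Proof of Theorem 3

Here constants depend only on $\gamma$. Put $h=1-1/\rho$. By symmetry, assume $\langle\mathbf 1,X_\star\rangle\le0$. Equation (8) gives $\|X_k\|_\infty\le(1+\lambda)/(h\mu_0)$ whatever $S$ is. A sufficiently large positive constant value of $S$ thus forces $Z_k=1$ on $\Omega'$ for all $k\ge1$.

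Suppose that $X_k\to X_\star$. Then
$$h\mu_0X_\star=\sum_{k\ge0}h\rho^{-k}(Z_{k+1}-G_{k+1}),\tag{24}$$
and the weights $h\rho^{-k}$ sum to one. Pairing (24) with $X_\star$ and using (4) gives
$$h\mu_0\|X_\star\|_F\le2qn+\lambda\sqrt r\le3qn.$$
So $\mu_0\|X_\star\|_F\le\sqrt q\,n$ if $C_\gamma\ge3$.

Now pair (24) with $\mathbf 1$. By (4), $|\Omega'|\ge(\gamma-o(1))qn^2$, while $|\langle\mathbf 1,G_k\rangle|\le\lambda n\le\gamma qn^2/8$. Let $k_0$ be the first index with $\rho^{-k_0}\le\gamma/8$, so that $k_0\le C/h$. The clean pixels contribute at most $\gamma qn^2/4$ in absolute value from the terms $k\ge k_0$. Since $|Z_k-Z_{k-1}|\le|E_k|$ on $\Omega$, we get
$$\tfrac12\gamma qn^2\le\sum_{k<k_0}h\rho^{-k}\|(Z_{k+1})_\Omega\|_1\le\sum_{k=1}^{k_0}\|(E_k)_\Omega\|_1.\tag{25}$$

On the other hand, (9) centered at $Z^\circ$ and (11) give, for $1\le k\le k_0$,
$$\|N_k\|_F^2+\lambda\sum_{j=1}^k\|\mathcal P_\perp E_j\|_*\le\rho^{2(k-1)}\big(\mu_0^2\|X_\star\|_F^2+\|Z^\circ\|_F^2\big)\le Cqn^2.$$
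Thus $\|E_k\|_1\le n\|E_k\|_F\le C\sqrt q\,n^2$. By (4), the right-hand side of (25) is at most $C(\sqrt q/h+\eta)qn^2$. This is a contradiction when $C_\gamma$ and $n$ are large. ∎

### E. Proof of Theorem 4

Here the instance is fixed, constants may depend on it, and limits are taken as $k\to\infty$. The steps of $X_k$ are summable. If $Z_k-G_k\to0$, the limit solves (2), so it is $X_\star$. Then $N_k=-\sum_{j\ge1}\rho^{-j}(Z_{k+j}-G_{k+j})\to0$.

**1) Late iterates.** For large $k$, we have $Z_k=\operatorname{sgn}S$ and $N_k=E_k$ off $\Omega_0$. On $\Omega_0$, $Z_k=\operatorname{clip}(Z_{k-1}-E_k)$, so each entry of $N_k$ lies between zero and that of $E_k$. By monotonicity,
$$\lambda\|\mathcal P_\perp E_k\|_*\le\langle G_k-\lambda PQ^T,E_k\rangle\le3\|E_k\|_1.$$
So (4) gives $\|(E_k)_O\|_1\le\frac12\|E_k\|_1$. Consequently,
$$\langle E_k,N_k\rangle\ge c\|E_k\|_F^2,\qquad E_k\to0.\tag{26}$$

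The leading $r$-dimensional singular subspaces of a matrix near $X_\star$, and the associated polar factor, are smooth functions of that matrix. Hence
$$\|\mathcal P_TG_k-\lambda PQ^T\|_F\le C\|L_k-X_\star\|_F=o(\|E_k\|_F).\tag{27}$$

**2) The errors are summable.** Put $b_k=\|(N_k)_{\Omega_0}\|_1+\|\mathcal P_\perp E_k\|_*$ and $x_k=\mathcal P_TE_k$. By (8),
$$E_{k+1}=(1+\rho)N_k-\rho N_{k-1}+G_k-G_{k+1}.$$
Define $\mathcal BH=H-\mathcal P_T(H_{\Omega_0})$ on $T$. Projecting onto $T$ and using (27),
$$x_{k+1}=\mathcal B\big((1+\rho)x_k-\rho x_{k-1}\big)+O(b_{k-1}+b_k+b_{k+1})+o(\|x_k\|_F+\|x_{k+1}\|_F).$$

By Lemma 1 and (5), each eigenvalue $\beta$ of $\mathcal B$ lies in $[1-2q,1)$, so $\rho\beta>1$. Its characteristic polynomial in this recursion is
$$z^2-\beta(1+\rho)z+\rho\beta=(1-\beta)z^2+\beta(1-z)(\rho-z).$$
Real roots exceed one, and nonreal roots have modulus $\sqrt{\rho\beta}>1$. In a suitable norm on $T\times T$, the size $a_k$ of $(x_k,x_{k-1})$ thus satisfies
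$$a_{k+1}\ge(1+c)a_k-C(b_{k-1}+b_k+b_{k+1}).$$
Summing gives, for large $j\le j'$,
$$\sum_{k=j}^{j'}\|E_k\|_F\le Ca_{j'+1}+C\sum_{k=j-1}^{j'+1}b_k.\tag{28}$$
From (11) and $Z_k-G_k\to0$,
$$\tfrac12\|Z_{k-1}-Z^\circ\|_F^2-\tfrac12\|Z_k-Z^\circ\|_F^2\ge\langle Z_k-Z^\circ,E_k-N_k\rangle\ge cb_k-o(\|E_k\|_F).\tag{29}$$
Together, (28) and (29) show that $t_k=\sum_{j\ge k}\|E_j\|_F$ is finite. Hence $Z_k$ converges to some $Z_\infty$. Assume, for a contradiction, that $t_k>0$ for all $k$.

**3) Sizes of the tails.** Let $\mathcal N$ be the normal cone of $\lambda\partial\|X_\star\|_*$ at $Z_\infty$, and let $\mathcal N^\circ$ be its polar. By monotonicity, every limit point of the normalized nonzero $E_k$ lies in $\mathcal N$. With (27), this gives
$$\operatorname{dist}(E_k,\mathcal N)+\operatorname{dist}(G_k-Z_\infty,\mathcal N^\circ)=o(\|E_k\|_F).\tag{30}$$

We have $t_{k+1}\ge ct_k$. Otherwise $t_{k+1}=o(\|E_k\|_F)$ along a subsequence. Since $G_{k+1}-Z_\infty=\rho N_k+O(t_{k+1})$, (30) would then contradict (26).

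Put $u_k=\sum_{j>k}E_j$ and $v_k=\sum_{j>k}N_j$, so that $u_k-v_k=Z_k-Z_\infty$. Define $\ell_k=\langle Z_\infty-Z^\circ,u_k-v_k\rangle$. By (29), $\ell_k\ge c\sum_{j>k}b_j-o(t_k)$. By (28), it follows that $ct_k\le\ell_k\le Ct_k$ for large $k$.

For large $k$, the pair $(u_k,v_k)$ lies in the closed convex cone $\mathcal C$ defined by these entrywise conditions:

- $u=v$ off $\Omega_0$;
- $v=0$ at pixels of $\Omega_0$ with $|Z_\infty|<1$;
- $Z_\infty v\le0$ and $Z_\infty(u-v)\le0$ at the other pixels of $\Omega_0$.

Every pair in $\mathcal C$ satisfies $\langle v,u-v\rangle\ge0$.

**4) A geometric limit.** We use the fixed-point argument familiar from the Krein–Rutman theorem. Consider all sequences $(u_j,v_j)_{j\ge0}$ in $\mathcal C$, with $\ell_j$ defined as above, such that
$$\ell_0=1,\qquad\ell_{j+1}\ge c\ell_j,\qquad\|u_i\|_F+\|v_i\|_F\le C\ell_j\quad(i\ge j),$$
$$u_j\in\mathcal N,\qquad(u_{j+2}-v_{j+2})+\rho(v_j-v_{j+1})-(v_{j+1}-v_{j+2})\in\mathcal N^\circ.$$
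This set is convex and compact in the product topology. For suitable $c$ and $C$ it is nonempty. Indeed, by (8) and (30), it contains every subsequential limit of the shifted tails $(u_{k+j},v_{k+j})/\ell_k$.

Shifting by one index and dividing by $\ell_1$ maps the set continuously into itself. The Schauder–Tychonoff theorem gives a fixed point. It has the form $(u_j,v_j)=\vartheta^j(u,v)$, with $0<\vartheta\le1$ by boundedness. Put $y=u-v$, which is nonzero because $\ell_0=1$. Polarity and $\langle v,y\rangle\ge0$ now give
$$0\ge\big\langle y+v,\ \vartheta^2y+(\rho-\vartheta)(1-\vartheta)v\big\rangle\ge\vartheta^2\|y\|_F^2>0.$$
This contradiction shows that $E_k=0$, and hence $N_k=0$, for all large $k$. ∎
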